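# The Parrilo Level Needed for Copositivity over a Dilated Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze and Dür showed that a symmetric matrix of order $n$ is copositive-plus if its quadratic form is nonnegative on the standard simplex dilated by a factor $1+\delta$ about its barycentre. We ask how much more this hypothesis gives. We prove that it places the matrix in Parrilo's sum-of-squares cone at a level depending on $n$ and $\delta$ only. For all $n\ge5$ and $\delta>0$, the smallest such level is $n/\max\{\delta,\sqrt\delta\}$, up to absolute constant factors and rounding. The lower bound is obtained by shrinking a hard parity instance towards a vertex of the simplex. We also derive a dimension-free error bound for standard quadratic problems, and show that the hypothesis is not necessary for a matrix to be copositive-plus.

**Keywords** Copositive matrices · Copositive-plus matrices · Parrilo cones · Sum-of-squares lower bounds

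**Mathematics Subject Classification (2010)** 15B48 · 90C22

## 1 Introduction

Parrilo [12] introduced semidefinite inner approximations $\mathcal K_n^{(0)}\subseteq\mathcal K_n^{(1)}\subseteq\cdots$ of the copositive cone. The first one is exact for $n\le4$. For $n\ge5$ no single level is exact [6], and for $n\ge6$ not even their union is [11]. The error of the resulting bounds for a quadratic form on the simplex was estimated by $O(r^{-1})$ in [4] and by $O(r^{-2})$ in [7]. Recently, Blomenhofer et al. [3] obtained the optimal rate $O(r^{-4})$ for sums of squares on spheres of fixed dimension. Such estimates certify a strictly copositive matrix at a level governed by the ratio of its size to its minimum on the simplex.

Bomze and Dür [5] considered a different strengthening of copositivity. They call a matrix $\Gamma_\delta$-copositive if its form is nonnegative on the simplex dilated by $1+\delta$, and prove that a symmetric matrix of this kind is copositive-plus [5, Theorem 4.3]. They then examine the converse, exceptional copositive-plus matrices, and possible links with the Parrilo cones. The $\Gamma_\delta$-copositive matrices include all positive-semidefinite ones, so the above ratio is unbounded on this class.

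In this note, we find how far the conclusion of their theorem can be pushed in Parrilo's hierarchy. Let $r(n,\delta)$ be the smallest $r$ such that $\mathcal K_n^{(r)}$ contains all symmetric $\Gamma_\delta$-copositive matrices of order $n$. Our main result, Theorem 4.4, gives absolute constants $c,C>0$ such that

$$\left\lfloor \frac{c\,n}{\max\{\delta,\sqrt\delta\}}\right\rfloor\ \le\ r(n,\delta)\ \le\ \frac{C\,n}{\max\{\delta,\sqrt\delta\}}\qquad\text{for all } n\ge5,\ \delta>0 .$$

The certificates are exact, their level does not depend on the entries of the matrix, and the bounds match in both parameters. We know of no earlier bound on $r(n,\delta)$.

We first extend pseudo-expectations from polynomials to band-limited functions. Next, we prove the upper bounds. Finally, we construct matching examples and return to copositive-plus matrices.

We use two outside results: a theorem of Ball and Prodromou [1] on sections of the cube, and the parity lower bound of Grigoriev [8] and Schoenebeck [13]. Reweighting pseudo-expectations and integrating against squared kernels are established techniques, see [2, 7]. The kernel in Theorem 3.1 is modelled on quantum amplitude estimation [14]. Placing an obstruction near a face of the simplex goes back to [6, 11].

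**Notation** We write $\mathbf e$ for the all-ones vector, $J=\mathbf e\mathbf e^\top$, $H=\{x:\mathbf e^\top x=1\}$ and $\Delta^n=H\cap\mathbb R^n_+$. The Euclidean norm is $|\cdot|$, vector inequalities are entrywise, and $z^{[2]}=[z_i^2]$. The letters $c,C$ denote positive absolute constants which may change from line to line. Throughout, $t:=\delta/n$ and

$$U_\delta=\{x\in H: x\ge-t\mathbf e\},\qquad \Gamma_\delta=\mathbb R_+U_\delta=\{x:(I+tJ)x\ge0\}.$$

A matrix $Q$ is *$\Gamma_\delta$-copositive* if $x^\top Qx\ge0$ on $\Gamma_\delta$. This depends only on the symmetric part of $Q$, so we take all matrices to be symmetric. The copositive and completely positive cones are $\mathcal{COP}_n$ and $\mathcal{CP}_n$, and

$$\mathcal K_n^{(r)}=\{Q:\ |z|^{2r}\,(z^{[2]})^\top Qz^{[2]}\text{ is a sum of squares}\}.$$

The cone $\mathcal K_n^{(0)}$ consists of the sums of a positive-semidefinite and a nonnegative matrix. Copositive matrices outside it are *exceptional*. A copositive $Q$ is *copositive-plus* if $x\ge0$ and $x^\top Qx=0$ imply $Qx=0$.

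**Lemma 1.1** *Let $V\subseteq\mathbb R^n$ be a subspace and suppose $v^\top Av\ge-\mu$ on $V\cap[-1,1]^n$. Then there is $N\succeq0$ with $\operatorname{tr}N\le\mu$ such that $A+N$ is positive-semidefinite on $V$.*

*Proof* Let $P_W$ be the orthogonal projection onto a subspace $W$. The theorem of Ball and Prodromou [1], in the form quoted in [10], says that for every $W$ there is a random vector $v\in W\cap[-1,1]^n$ with $\mathbb Evv^\top\succeq P_W$. Let $N$ be the negative part of $P_VAP_V$, and let $W\subseteq V$ be its range. Then $\operatorname{tr}N\le\mathbb Ev^\top Nv=-\mathbb Ev^\top Av\le\mu$. □

## 2 Duality and Extension Results

Let $\mathcal T_d$ be the convex cone generated by the polynomials $x^\beta p(x)^2$ of degree at most $d$, regarded as functions on $H$. Any polynomial in $z$ can be written as $p(z)=\sum_{\beta\in\{0,1\}^n}z^\beta p_\beta(z^{[2]})$. The average of $p(z)^2$ over all sign changes of $z$ is then

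$$\sum_\beta x^\beta p_\beta(x)^2,\qquad x=z^{[2]}. \tag{1}$$

After homogenizing with $\mathbf e^\top x$, the cone $\mathcal T_d$ therefore consists of the forms $f$ of degree $d$ for which $f(z^{[2]})$ is a sum of squares. It is closed and has $1=(\mathbf e^\top x)^d$ in its interior.

A *pseudo-expectation of degree $d$* is a linear functional $L$ on the polynomial functions of degree at most $d$ on $H$, with $L(1)=1$ and $L\ge0$ on $\mathcal T_d$. By separation,

$$Q\in\mathcal K_n^{(r)}\iff L(x^\top Qx)\ge0\ \text{ for all pseudo-expectations } L \text{ of degree } r+2. \tag{2}$$

We begin with a version of the signed de Finetti representation, cf. [9]. Total variation is denoted by $\|\sigma\|$.

**Lemma 2.1** *For every pseudo-expectation $L$ of degree $d\ge2$, there is a finitely supported signed measure $\sigma$ on the unit sphere with $\|\sigma\|\le6^d$ such that*

$$\int p(z^{[2]})\,d\sigma=L(p)\quad\text{and}\quad\int p(z)^2\,d\sigma\ge0\qquad\text{whenever }\deg p\le d .$$

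*Proof* The numbers $L(x_{i_1}\cdots x_{i_d})$ are nonnegative and sum to one. For a form $p$ of degree $d$, polarization gives

$$L(p)=\sum_{i_1,\dots,i_d}L(x_{i_1}\cdots x_{i_d})\sum_{\emptyset\ne S\subseteq\{1,\dots,d\}}\frac{(-1)^{d-|S|}|S|^d}{d!}\;p\Big(\frac1{|S|}\sum_{k\in S}\mathbf e_{i_k}\Big).$$

This represents $L$ by a signed measure on $\Delta^n$ of total variation at most $2^dd^d/d!\le6^d$. Spread each atom $x$ uniformly over the points $[\pm\sqrt{x_i}]$. Positivity on squares follows from (1). □

For $R>0$, let $\mathcal B_R$ consist of the bounded smooth functions $F:\mathbb R^n\to\mathbb R$ such that, for every $|y|\le1$, the Fourier transform of $s\mapsto F(sy)$ is supported in $[-R,R]$. We call a signed measure $\lambda$ on $\mathbb R^n$ *$R$-positive* if

$$\int(1+|z|^4)\,d|\lambda|<\infty\qquad\text{and}\qquad\int F^2\,d\lambda\ge0\quad\text{for all }F\in\mathcal B_R .$$

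The next lemma serves both the upper and the lower bound.

**Lemma 2.2** *There is an absolute constant $C_0$ with the following property. Let $d\ge2$, and let $\sigma$ be a finitely supported signed measure on the closed unit ball with $\int p^2d\sigma\ge0$ whenever $\deg p\le d$. For $0<R\le d/C_0$, there is a measure $\nu\ge0$ such that $\sigma+\nu$ is $R$-positive and*

$$\int(1+|z|^4)\,d\nu\le\|\sigma\|\,(C_0R/d)^{d/2}.$$

*Proof* Fix a real Schwartz function $\kappa$ whose transform $\hat\kappa(\theta)=\int\kappa(v)\exp(-\mathrm i\theta v)\,dv$ equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Bounding $\theta^m\hat\kappa$ and its sixth derivative shows that $\int(1+v^4)|\kappa^{(m)}(v)|\,dv\le C^m$ for $m\ge1$.

Let $F\in\mathcal B_R$, let $P$ be its Taylor polynomial of degree $d$ at the origin, and put $G=F-P$. For $|y|\le1$ we have $F(sy)=\int F(uy)R\kappa(R(s-u))\,du$. The integral form of the remainder gives

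$$G(y)=\int F(uy)k(u)\,du,\qquad k(u)=\int_0^1\frac{(1-s)^d}{d!}R^{d+2}\kappa^{(d+1)}(R(s-u))\,ds .$$

Substituting $v=R(s-u)$, we find

$$\gamma_0:=\int|k|\le(CR/d)^{d+1},\qquad \gamma_1:=\int(1+u^4)|k|\le(1+R^{-4})(CR/d)^{d+1}.$$

For $R\le d$ we have $1+R^{-4}\le2(d/R)^4$. Hence $\gamma_0\gamma_1\le(C'R/d)^{2d-2}$ for an absolute $C'\ge1$. Put $C_0=4C'$ and $\alpha=(C'R/d)^{d/2}\le1$. Since $2d-2\ge d$, we have $\gamma_0\gamma_1\le\alpha^2$. By the Cauchy–Schwarz inequality,

$$|F^2-P^2|(y)=|2FG-G^2|(y)\le\alpha F(y)^2+\frac{2\gamma_0}\alpha\int F(uy)^2|k(u)|\,du .$$

Let $\nu$ be the sum of $\alpha|\sigma|$ and the image of $(2\gamma_0/\alpha)|k(u)|\,du\otimes|\sigma|$ under $(u,y)\mapsto uy$. This measure does not depend on $F$, and $\int F^2d(\sigma+\nu)\ge\int P^2d\sigma\ge0$. Finally, $\int(1+|z|^4)\,d\nu\le4\alpha\|\sigma\|$. □

Put $c_0=1/(144C_0)$. For the measure $\sigma$ of Lemma 2.1, we obtain $\nu\ge0$ such that

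$$\sigma+\nu\ \text{ is }c_0d\text{-positive}\qquad\text{and}\qquad\int(1+|z|^4)\,d\nu\le2^{-d}. \tag{3}$$

To make $\nu$ negligible, we must remove the arbitrarily large positive curvature that a $\Gamma_\delta$-copositive form may have. A Moreau envelope does this.

**Lemma 2.3** *Let $0<\delta\le1$, let $Q$ be $\Gamma_\delta$-copositive, and let $L$ be a pseudo-expectation of degree at least two with $L(x^\top Qx)<0$. Then there is a quadratic polynomial $g$ on $\mathbb R^n$ with*

$$g(x)\ge0\ \text{ for all }x\ge-\tfrac t8\mathbf e,\qquad L(g)\le-1,\qquad g(z^{[2]})\le Ct^{-4}(1+|z|^4).$$

*Proof* Note that $t\sqrt n\le1$. Let $\mu$ be the minimum of the form on $U_{\delta/2}$, attained at $y^*$. For $|v|\le t/4$, both points $y^*\pm v$ lie in $\Gamma_\delta$, so $\mu+v^\top Qv\ge0$. As $Q$ is not positive-semidefinite, $\mu>0$. Scale $Q$ so that $\mu=8$. Then $Q\succeq-128t^{-2}I$. With $M=22000\,t^{-4}$, define the quadratic form

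$$q(x)=\min_{y\in\mathbb R^n}\{y^\top Qy+M|y-x|^2\}.$$

We have $q(x)\le x^\top Qx$. Since $Q\succeq-\frac M2I$, we also have $|q(x)|\le M|x|^2$.

We claim that $q\ge4$ on $U_{\delta/4}$. Let $x\in U_{\delta/4}$, so that $|x|\le3/2$. If $|y-x|\le t/8$, then $\mathbf e^\top y\ge7/8$ and $y\ge-\frac{3t}8\mathbf e$. Thus $y\in\Gamma_{\delta/2}$ and $y^\top Qy\ge8(7/8)^2\ge4$. Otherwise $|y|\le13|y-x|/t$, and the expression being minimized is at least $(M-128\cdot169\,t^{-4})t^2/64\ge4$.

Now put $g(x)=q(x)+8M(\mathbf e^\top x-1)^2-1$, and let $x\ge-\frac t8\mathbf e$. If $\mathbf e^\top x\ge1/2$, then $x/\mathbf e^\top x\in U_{\delta/4}$, so $q(x)\ge1$. If $\mathbf e^\top x<1/2$, then $\|x\|_1\le1$, so $g(x)\ge-M+2M-1\ge0$. Moreover, $x^\top Qx-q(x)$ is a sum of squares, which gives $L(g)=L(q)-1\le-1$. Lastly, $g(z^{[2]})\le9M(1+|z|^4)$. □

## 3 A Sufficient Level

For large $\delta$ we use an error bound in which neither the dimension nor the positive curvature appears.

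**Theorem 3.1** *Let $\mu=\min_{\Delta^n}x^\top Qx$, and let $N\succeq0$ be such that $Q+N$ is positive-semidefinite on $\mathbf e^\perp$. Then, for all $r\ge0$,*

$$Q-\Big(\mu-\frac{C\operatorname{tr}N}{(r+1)^2}\Big)J\in\mathcal K_n^{(r)} .$$

*For $r=0$ one may take $C=1$.*

*Proof* Put $f=x^\top Qx-\mu$. A quadratic which is convex on $H$ and nonnegative on $\Delta^n$ lies in $\mathcal T_2$. Indeed, its linearization at a minimizer over $\Delta^n$ is nonnegative on $\Delta^n$, and the remainder is a sum of squares. Also, $(\operatorname{tr}N)J-N$ has nonnegative entries. Hence, for all $w\in\mathbb R^n$,

$$f+(x-w)^\top N(x-w)\in\mathcal T_2,\qquad\operatorname{tr}N-x^\top Nx\in\mathcal T_2,\qquad f+\operatorname{tr}N\in\mathcal T_2. \tag{4}$$

This settles $r\le1$.

For $r\ge2$, put $k=\lfloor r/2\rfloor$, $R=k/6$ and $\varepsilon=2^{-k}$, and let $L$ be a pseudo-expectation of degree $r+2$. Define

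$$P(s)=\sum_{j=0}^k\frac{(\mathrm is)^j}{j!},\qquad G(s)=P(s)+\mathrm iP'(s)=\frac{(\mathrm is)^k}{k!}.$$

On $[-R,R]$ we have $|G|\le\varepsilon$ and $1-\varepsilon\le|P|\le1+\varepsilon$. Such bounds can be used under $L$ after substituting $s=\theta^\top x$ with $\theta\in[-R,R]^n$. To see this, let $h$ have degree at most $2k$ and be nonnegative on $[-R,R]$. By the Markov–Lukács theorem, $h=h_0+(R^2-s^2)h_1$, where $h_0,h_1$ are sums of squares and both terms have degree at most $2k$. Since $R\pm\theta^\top x\in\mathcal T_1$, we get $h(\theta^\top x)\in\mathcal T_{2k}$.

Let $\phi(\theta)=\prod_iR^{-1/2}\cos(\pi\theta_i/2R)$ on $[-R,R]^n$, extended by zero. Then $\int\phi^2=1$ and $\int\nabla\phi\nabla\phi^\top=\frac{\pi^2}{4R^2}I$. Consider the polynomials

$$F_w(x)=(2\pi)^{-n/2}\int\phi(\theta)P(\theta^\top x)\exp(-\mathrm i\theta^\top w)\,d\theta .$$

Plancherel's theorem and integration by parts give

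$$S:=\int|F_w|^2dw=\int\phi^2|P|^2d\theta,$$

$$\int|F_w|^2(x-w)^\top N(x-w)\,dw=\int\big|N^{1/2}(\phi Gx+\mathrm iP\nabla\phi)\big|^2d\theta,$$

where $P$ and $G$ are evaluated at $\theta^\top x$. Multiply the first polynomial in (4) by $|F_w|^2$, apply $L$, and integrate over $w$. Using $2|a|^2+2|b|^2-|a+b|^2=|a-b|^2$ and the second relation in (4), we obtain

$$L(Sf)\ge-2\Big(\varepsilon^2+(1+\varepsilon)^2\frac{\pi^2}{4R^2}\Big)\operatorname{tr}N .$$

The polynomial $S_0=(1+\varepsilon)^2-S$ lies in $\mathcal T_{2k}$ and satisfies $L(S_0)\le4\varepsilon$. By the third relation in (4), $L(S_0f)\ge-4\varepsilon\operatorname{tr}N$. Adding the two estimates gives $L(f)\ge-Ck^{-2}\operatorname{tr}N$, and (2) finishes the proof. □

**Corollary 3.2** *We have $r(n,\delta)\le Cn/\delta$ for all $\delta>0$, and $r(n,\delta)=0$ for $\delta\ge n$.*

*Proof* Let $Q$ be $\Gamma_\delta$-copositive, with minimum $\mu$ over $\Delta^n$ attained at $x^*$. For $v\in\mathbf e^\perp\cap[-1,1]^n$ we have $x^*\pm tv\in U_\delta$, so $v^\top Qv\ge-\mu/t^2$. By Lemma 1.1, Theorem 3.1 applies with $\operatorname{tr}N\le\mu/t^2$. Since $J\in\mathcal K_n^{(0)}$, we get $Q\in\mathcal K_n^{(r)}$ as soon as $(r+1)^2t^2\ge C$, with $C=1$ if $r=0$. □

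For small $\delta$ we work in the variables $z$ and condition on noisy observations of them. To avoid a factor $\log n$, we need band-limited noise whose largest coordinate is bounded on average.

**Lemma 3.3** *For every $n$ there are random vectors $\xi,\zeta\in\mathbb R^n$ with the following properties.*

(a) *Each has a density $f^2$, where $f$ is real and even, and $\hat f$ is of class $C^2$ and supported in the ball of radius $C\sqrt n$.*

(b) *$\mathbb E\|\xi\|_\infty^4\le1$.*

(c) *The coordinates of $\zeta$ are independent and symmetric, with $\mathbb E\zeta_i^4\le1$.*

*Proof* After rescaling, it suffices to bound the moments by absolute constants. For $\zeta$, take a product of copies of one univariate function with smooth, compactly supported transform.

For $\xi$, use the unitary Fourier transform. Fix a smooth even function $b$ supported in $[-1,1]$ with $\int b^2=1$. Put $f_0(\xi)=\prod_ib(\xi_i)$ and $\rho^2=12n\int b'^2$, and define $f_1$ by

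$$\hat f_1(\theta)=(1-|\theta|^2/\rho^2)_+^3\,\hat f_0(\theta).$$

Since $(1-s)_+^6\ge1-6s$, we have $\int f_1^2\ge1/2$.

Transform $f_1$ in all variables except $\xi_i$, with dual variables $\theta'$. The result vanishes for $|\theta'|\ge\rho$. Otherwise it equals $(\kappa_a*b)(\xi_i)\prod_{l\ne i}\hat b(\theta_l)$, where $a=(\rho^2-|\theta'|^2)^{1/2}$ and

$$\kappa_a(s)=(a/\rho)^6a\,\kappa(as),\qquad\kappa(s)=\frac1{2\pi}\int_{-1}^1(1-u^2)^3\exp(\mathrm ius)\,du=O(s^{-4}).$$

Thus $\int s^2|\kappa_a|\le C\rho^{-2}$. By the support condition on $b$,

$$(|\xi_i|-1)_+^2\,|\kappa_a*b|\le(s^2|\kappa_a|)*|b| .$$

Young's inequality and Plancherel's theorem yield $\int(|\xi_i|-1)_+^4f_1^2\le C/n^2$. Sum over $i$ and normalize $f_1$. □

The next proof uses a geometric sequence of noise levels, which avoids a factor $\log(1/\delta)$.

**Proposition 3.4** *There is an absolute constant $C_1$ with the following property. Let $\tau>0$, and let $g$ be a quadratic polynomial on $\mathbb R^n$ which is nonnegative for $x\ge-\tau\mathbf e$. If $\lambda$ is $R$-positive with $R\ge C_1\sqrt{n/\tau}$, then $\int g(z^{[2]})\,d\lambda\ge0$.*

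*Proof* By scaling, assume $\tau=1$. It suffices to treat $\lambda$ plus an arbitrarily small positive multiple of a Gaussian measure, normalized to have total mass one.

Let $x^\top Ax$ be the quadratic part of $g$. For $y\in\mathbb R^n_+$, put

$$\psi(y)=\inf\Big\{\sum_iy_iN_{ii}:\ N\succeq0,\ A+N\succeq0\Big\}.$$

This function is nonnegative, concave, nondecreasing and positively homogeneous. If $x\ge0$ and $|v_i|\le\sqrt{x_i+1}$ for all $i$, then $g(x\pm v)\ge0$, so $v^\top Av\ge-g(x)$. Applying Lemma 1.1 to $DAD$ with $D=\operatorname{Diag}(x+\mathbf e)^{1/2}$ gives

$$\psi(x+\mathbf e)\le g(x)\qquad\text{for all }x\ge0. \tag{5}$$

*Observations.* Put $\varepsilon=1/48$ and $x=z^{[2]}$, and choose an integer $\ell\ge0$ with $\int x\,d\lambda\le2^{\ell+1}\mathbf e$. Take $\zeta$ and copies $\xi^j,\bar\xi^j$ of $\xi$ from Lemma 3.3. Let $\mathbb E$ denote integration against the product of their laws and $\lambda$. The observations are

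$$w^*=z+\sqrt\varepsilon\,\zeta,\qquad w^j=z+\sqrt{\varepsilon2^j}\,\xi^j,\qquad\bar w^j=z+\sqrt{\varepsilon2^j}\,\bar\xi^j\qquad(0\le j\le\ell).$$

For any nonempty subfamily $w$ of them, the joint signed law of $(z,w)$ is $F_w(z)^2\,d\lambda(z)\,dw$. Here $F_w$ is a product of translated and dilated functions from Lemma 3.3(a). If $\deg p\le2$, then $pF_w$ has an integrable Fourier transform supported in the ball of radius

$$C\sqrt{n/\varepsilon}\,\Big(1+2\sum_{j\ge0}2^{-j/2}\Big).$$

For large $C_1$ it follows that $pF_w\in\mathcal B_R$.

Consequently, the observations have a genuine joint probability law. Its density is positive everywhere because of the Gaussian summand. Conditioning on $w$ means replacing $\lambda$ by $F_w^2\lambda/\int F_w^2d\lambda$ and leaving the unused noises unchanged. This conditional measure is nonnegative on squares of polynomials of degree at most two in $z$. By Fubini's theorem, these conditional expectations obey the tower rule, and they are the ordinary ones on functions of the observations. We apply Jensen's inequality only to such functions. The fourth moment assumptions make all integrals below finite.

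Let $\mathcal F_j$ be generated by $w^j,\dots,w^\ell$, with $\mathcal F_{\ell+1}$ trivial. Let $\mathcal F_*$ be generated by $\mathcal F_0$ and $w^*$. The vectors $m^j=\mathbb E[x\mid\mathcal F_j]$ and $m^*=\mathbb E[x\mid\mathcal F_*]$ are nonnegative. Put

$$a_j=\mathbb E\psi(m^j+2^j\mathbf e),\qquad B=\mathbb E\psi(m^*+\mathbf e).$$

*Comparison of scales.* We show that $a_0\le12B$. Fix $0\le j\le\ell$, and write $u=(w^j)^{[2]}$ and $\bar u=(\bar w^j)^{[2]}$. These vectors have the same law, and $\mathbb E[\bar u\mid\mathcal F_*]\le m^*+2^j\mathbf e$. Jensen's inequality gives

$$\mathbb E\psi(u+2^j\mathbf e)\le2^{j+1}B. \tag{6}$$

Let $h=2^{-j}\|w^j-\bar w^j\|_\infty^2=\varepsilon\|\xi^j-\bar\xi^j\|_\infty^2$ and $\eta=\mathbb E[h\mid\mathcal F_j]\ge0$. Since $\bar u\le2u+2^{j+1}h\mathbf e$, we have

$$m^j\le\mathbb E[\bar u\mid\mathcal F_j]\le2u+2^{j+1}\eta\,\mathbf e .$$

Distinguishing the cases $\eta\le1$ and $\eta>1$, we get

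$$\psi(m^j+2^j\mathbf e)\le3\psi(u+2^j\mathbf e)+\psi\big(\eta\,(2u+3\cdot2^j\mathbf e)\big). \tag{7}$$

By Lemma 3.3(b), both $\mathbb Eh$ and $\mathbb E[h(\xi^j_i)^2]$ are at most $4\varepsilon$. By symmetry, $\mathbb E[h\xi^j_i]=0$. Expanding $u$ therefore gives

$$\mathbb E[\eta(2u+3\cdot2^j\mathbf e)\mid\mathcal F_{j+1}]=\mathbb E[h(2u+3\cdot2^j\mathbf e)\mid\mathcal F_{j+1}]\le8\varepsilon\,(m^{j+1}+2^{j+1}\mathbf e).$$

Together with (6), (7) and Jensen's inequality, this yields

$$a_j\le6\cdot2^jB+\tfrac16a_{j+1}.$$

By the choice of $\ell$, we have $a_{\ell+1}\le2^{\ell+2}\psi(\mathbf e)\le2^{\ell+2}B$. Downward induction gives $a_j\le12\cdot2^jB$.

*The last observation.* Let $\Sigma\succeq0$ be the conditional covariance matrix of $x$ given $\mathcal F_*$. Put $\hat x=(w^*)^{[2]}-\varepsilon\,\mathbb E\zeta^{[2]}$. This vector is $\mathcal F_*$-measurable, so $\Sigma\preceq\mathbb E[(\hat x-x)(\hat x-x)^\top\mid\mathcal F_*]$. For fixed $z$, the coordinates of $\hat x-x$ are independent and centred, with variances $4\varepsilon x_i\mathbb E\zeta_i^2+\varepsilon^2\operatorname{Var}\zeta_i^2$. Hence

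$$0\preceq\mathbb E[\Sigma\mid\mathcal F_0]\preceq4\varepsilon\operatorname{Diag}(m^0+\mathbf e).$$

By the definition of $\psi$, it follows that $\langle A,\mathbb E[\Sigma\mid\mathcal F_0]\rangle\ge-4\varepsilon\psi(m^0+\mathbf e)$. Using (5), we conclude that

$$\int g(z^{[2]})\,d\lambda=\mathbb Eg(m^*)+\mathbb E\langle A,\Sigma\rangle\ge B-4\varepsilon a_0\ge0 .\qquad□$$

**Theorem 3.5** *For $0<\delta\le1$ we have $r(n,\delta)\le Cn/\sqrt\delta$.*

*Proof* Let $d=r+2\ge C_2\sqrt{n/t}=C_2n/\sqrt\delta$, with $C_2$ a large absolute constant. Suppose that some $\Gamma_\delta$-copositive $Q$ lies outside $\mathcal K_n^{(r)}$. By (2), a pseudo-expectation $L$ of degree $d$ has $L(x^\top Qx)<0$. Take $g$ from Lemma 2.3 and $\sigma+\nu$ from (3). As $c_0d\ge C_1\sqrt{8n/t}$, Proposition 3.4 gives

$$0\le\int g(z^{[2]})\,d(\sigma+\nu)\le-1+Ct^{-4}2^{-d}.$$

Since $d\ge C_2/\sqrt t$ and $t\le1$, the right-hand side is negative for large $C_2$, a contradiction. □

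## 4 Sharpness Results

Our examples arise by shrinking a quadratic towards a vertex of the simplex. The exponential map of the sphere supplies the functional that separates it from a Parrilo cone. For $0<a\le1$, put

$$\Psi_a(y)=\frac{\sin(a|y|)}{|y|\sin a}\,y,\qquad\Psi_a(0)=0 .$$

This map fixes the unit sphere pointwise and satisfies $|\Psi_a(y)|\le2|y|$. Moreover, $\Psi_a(y)\to y$ as $a\searrow0$.

**Lemma 4.1** *Let $k<n$, let $\lambda$ be $R$-positive on $\mathbb R^k$, and let $g$ be a quadratic polynomial on $\mathbb R^k$ which is nonnegative for $x\ge-\tau\mathbf e$. If $0<a\le1$ satisfies*

$$t\le\tau\sin^2a\qquad\text{and}\qquad\int g(\Psi_a(y)^{[2]})\,d\lambda<0,$$

*then $r(n,\delta)+2>R/a$.*

*Proof* Define $Q$ of order $n$ by

$$x^\top Qx=g\big((x_1,\dots,x_k)/\sin^2a\big)\qquad\text{for }x\in H .$$

It is $\Gamma_\delta$-copositive because $t\le\tau\sin^2a$. Consider the smooth map

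$$\Phi(y)=\big(\sin(a|y|)\,y/|y|,\ \cos(a|y|),\ 0,\dots,0\big)$$

from $\mathbb R^k$ to the unit sphere of $\mathbb R^n$. If $\deg p\le r+2$, then $p(\Phi(sy))$ is a trigonometric polynomial of degree at most $r+2$ in $a|y|s$. Thus $p\circ\Phi\in\mathcal B_{a(r+2)}$.

Now suppose $Q\in\mathcal K_n^{(r)}$. Substituting $z=\Phi(y)$ in its certificate writes $g(\Psi_a(y)^{[2]})$ as a sum of squares of such functions. Its integral is negative, so $a(r+2)>R$. □

We first treat the dependence on $t$ alone. The exponent is the one suggested by the rate $r^{-4}$ in [3].

**Proposition 4.2** *For $n\ge5$ and $\delta>0$ we have $r(n,\delta)+2\ge c/\sqrt t$.*

*Proof* Fix an exceptional strictly copositive matrix $A$ of order five, such as the Horn matrix plus a small multiple of $I$. There is an entrywise nonnegative $X\succeq0$ with $\langle A,X\rangle<0$. After perturbing and scaling, $X_{55}=1$. On $\mathbb R^4$, put $g(x)=(x,1)^\top A(x,1)$. The form of $A$ is positive on a conic neighbourhood of $\mathbb R^5_+\setminus\{0\}$, so for some $\tau>0$ we have $g(x)\ge0$ whenever $x\ge-\tau\mathbf e$.

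Define a functional on the polynomials of degree at most four in $y\in\mathbb R^4$ as follows. It vanishes on monomials with an odd exponent, and it sends $(y^{[2]},1)(y^{[2]},1)^\top$ to $X$. By (1) it is nonnegative on squares, and it is negative on $g(y^{[2]})$. Evaluations at points of the unit ball span the dual space, so the functional is given by a finitely supported signed measure on that ball.

Lemma 2.2, with $d=2$ and a small fixed $R$, gives an $R$-positive $\lambda$ with $\int g(y^{[2]})\,d\lambda<0$. By dominated convergence, $\int g(\Psi_a(y)^{[2]})\,d\lambda<0$ for all small $a$. For small $t$, apply Lemma 4.1 with $\sin^2a=t/\tau$. The remaining values of $t$ are covered by decreasing $c$. □

To capture the dimension, we use the following theorem of Grigoriev [8] and Schoenebeck [13]. There are constants $b\in\mathbb N$ and $\gamma>0$ such that, for all large $p$, some system of $m=bp$ parity equations in $s\in\{\pm1\}^p$ has these properties:

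- Each equation prescribes the product of three distinct variables.
- Every assignment violates at least $m/4$ equations.
- There is a linear functional $\widetilde{\mathbb E}$ on the polynomial functions of degree at most $\gamma p$ on $\{\pm1\}^p$ with $\widetilde{\mathbb E}1=1$. It is nonnegative on squares of polynomials of degree at most $\gamma p/2$, and it gives each of the $m$ products its prescribed value.

**Proposition 4.3** *Let $k$ be a multiple of $8b$ which exceeds a suitable absolute constant. If $n>k$ and $kt\le1/100$, then $r(n,\delta)+2\ge c\sqrt{k/t}$.*

*Proof* Take the above system with $k=8m$. Write $s_{(j)}$ for the triple of variables in equation $j$. Index $k$ coordinates by the pairs $(j,\alpha)$ with $\alpha\in\{\pm1\}^3$, and put

$$x_{j,\alpha}(s)=\tfrac1m\,\mathbf 1[s_{(j)}=\alpha],\qquad L(f)=\widetilde{\mathbb E}f(x(s)).$$

We have $x(s)\in\Delta^k$, and each $mx_{j,\alpha}$ is an idempotent of degree three. Hence $L$ is a pseudo-expectation of degree $d=\lfloor\gamma p/6\rfloor\ge ck$.

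We claim that $L$ is negative on some $\Gamma_{4/25}$-copositive form of order $k$. Otherwise, by separation, there is a random vector $y\in U_{4/25}$ with $\mathbb Ef(y)=L(f)$ for all quadratics $f$. Put $Y=my$, so that $Y\ge-\frac1{50}\mathbf e$. Every affine function whose square is annihilated by $L$ vanishes almost surely at $y$. This has three consequences.

- If $\alpha$ violates equation $j$, then $Y_{j,\alpha}=0$. Indeed, the numbers $L(x_{j,\alpha}^2)$ for these $\alpha$ are nonnegative and sum to zero.
- For each $j$ we have $\sum_\alpha Y_{j,\alpha}=1$.
- The number $S_i=\sum_\alpha\alpha_iY_{j,\alpha}$ is the same for all equations $j$ containing variable $i$. Here $\alpha_i$ is the sign that $\alpha$ assigns to this variable.

Furthermore, $\mathbb ES_i^2=\widetilde{\mathbb E}s_i^2=1$.

Distinct triples satisfying equation $j$ have inner product $-1$. Thus every satisfying $\alpha$ has $1+\alpha^\top S_{(j)}=4Y_{j,\alpha}\ge-0.08$. This says that $S_{(j)}/1.08$ lies in the tetrahedron spanned by the satisfying triples, so $|S_{(j)}|^2\le3\cdot1.08^2$.

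Choose signs $s_i$ with $s_iS_i=|S_i|$. If $s$ violates equation $j$, then $-s_{(j)}$ satisfies it, and so $|S_{(j)}|\le\|S_{(j)}\|_1\le1.08$. At least a quarter of the equations are violated. Therefore

$$3=\mathbb E\,\frac1m\sum_j|S_{(j)}|^2\le1.08^2\Big(\frac34\cdot3+\frac14\Big)<3,$$

and this contradiction proves the claim.

Apply Lemma 2.3 in dimension $k$ with dilation $4/25$. It gives a quadratic $g$ which is nonnegative for $x\ge-\frac1{50k}\mathbf e$, with $L(g)\le-1$ and $g(z^{[2]})\le Ck^4(1+|z|^4)$. Take $\sigma+\nu$ from (3). Since $\Psi_a$ fixes the support of $\sigma$,

$$\int g(\Psi_a(z)^{[2]})\,d(\sigma+\nu)\le-1+16Ck^42^{-d}<0$$

for large $k$ and all $a\in(0,1]$. Choose $a\in(0,\pi/4]$ with $\sin^2a=50kt$. Lemma 4.1 yields $r(n,\delta)+2>c_0d/a\ge c\sqrt{k/t}$. □

**Theorem 4.4** *There are absolute constants $c,C>0$ such that, for all $n\ge5$ and $\delta>0$,*

$$\lfloor c\Lambda\rfloor\le r(n,\delta)\le C\Lambda,\qquad\text{where }\ \Lambda=\frac n{\max\{\delta,\sqrt\delta\}} .$$

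*Proof* The upper bound combines Corollary 3.2 and Theorem 3.5.

For the lower bound, put $\omega=\min\{n,1/t\}$, so that $\Lambda=\sqrt{\omega/t}$. If $\omega$ exceeds a suitable absolute constant, use Proposition 4.3 with $\omega/200\le k\le\omega/100$. Otherwise, use Proposition 4.2. In both cases $r(n,\delta)+2\ge c\Lambda$, which implies $r(n,\delta)\ge\lfloor c\Lambda/3\rfloor$. □

The theorem can also be read as the price of turning a relaxed solution into a completely positive matrix by a fixed congruence of the form $I+tJ$.

**Corollary 4.5** *For $n\ge5$ and $r\ge0$, let $t_n(r)$ be the infimum of all $t>0$ such that*

$$(I+tJ)X(I+tJ)\in\mathcal{CP}_n\qquad\text{for all }X\in(\mathcal K_n^{(r)})^* .$$

*Then $t_n(r)$ equals $\min\{(r+1)^{-1},\,n(r+1)^{-2}\}$ up to absolute constant factors.*

*Proof* The cone of $\Gamma_\delta$-copositive matrices is $(I+tJ)\,\mathcal{COP}_n\,(I+tJ)$. By duality, the displayed condition says that $r(n,nt)\le r$. Now apply Theorem 4.4, noting that $\Lambda=\min\{1/t,\sqrt{n/t}\}$. □

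**Remark 4.6** For $n\ge5$ and $r\le n$, Theorem 3.1 is also optimal up to its constant. Indeed, with $t=c/(r+1)$ there is a $\Gamma_\delta$-copositive $Q\notin\mathcal K_n^{(r)}$. The matrix $N$ from the proof of Corollary 3.2 has $t^2\operatorname{tr}N\le\mu$. Hence $Q-(\mu-t^2\operatorname{tr}N)J\notin\mathcal K_n^{(r)}$.

We close with the questions raised in [5]. For $n\ge5$, Theorem 4.4 provides exceptional $\Gamma_\delta$-copositive matrices whenever $\delta\le cn$, while by Corollary 3.2 there are none for $\delta\ge n$. The following observation shows that all of them are strictly copositive, and so in particular copositive-plus.

**Proposition 4.7** *A symmetric matrix is $\Gamma_\delta$-copositive for some $\delta>0$ if and only if it is positive-semidefinite or strictly copositive.*

*Proof* Let $Q$ be $\Gamma_\delta$-copositive with a zero $x\in\Delta^n$. Since $x$ is interior to $\Gamma_\delta$, adding the values of the form at $x\pm v$ gives $v^\top Qv\ge0$ for all small $v$. Hence $Q\succeq0$. The converse is clear for positive-semidefinite matrices, and is [5, Theorem 4.7] for strictly copositive ones. □

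**Example 4.8** The matrix

$$\begin{bmatrix}1&2&0\\2&1&0\\0&0&0\end{bmatrix}$$

is nonnegative and copositive-plus. Its form equals $-2t^2$ at $(t,-t,1)\in U_\delta$, for every $\delta>0$. So the converse of [5, Theorem 4.3] fails. This example also shows that the partial converse stated in [5, Theorem 4.8] needs an additional hypothesis.

**Remark 4.9** If $A$ is exceptional and strictly copositive, then $A\oplus0$ is an exceptional copositive-plus matrix on the boundary of the copositive cone. By [11, Section 3], bordering an exceptional matrix with zeros gives a matrix in no Parrilo cone. Thus, for $n\ge6$, no finite level suffices if the hypothesis of Theorem 4.4 is weakened to copositive-plus.
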